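\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CAT}{\textup{CAT}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sion's minimax theorem without induction]
{Sion's minimax theorem in Hadamard spaces without induction or compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Sion's minimax theorem in
Hadamard spaces, in the form obtained by Kohsaka. Sublevel sets are
compared only two at a time, and a minimax point is found as the limit
of one Cauchy sequence. The proof needs no induction on the number of
sets, no finite intersection property, and no weak convergence.
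\end{abstract}
\maketitle

\section{Introduction}

Our purpose is to simplify the proof of Kohsaka's minimax
theorem~\cite[Theorem~3.1]{Kohsaka}, which is
Theorem~\ref{thm:main} below. We derive it from the connectedness of
segments and the midpoint inequality of $\CAT(0)$ spaces. Its model is
the following result of 1958, which we quote only as background.

\begin{theorem}[Sion~\cite{Sion}]\label{thm:Sion}
Let $X$ and $Y$ be nonempty convex sets in real Hausdorff topological
vector spaces, with $Y$ compact. If $f\colon X\times Y\to\R$ is upper
semicontinuous and quasi-concave in the first variable, and lower
semicontinuous and quasi-convex in the second, then
\begin{align}
 \sup_{x\in X}\min_{y\in Y}f(x,y)=\min_{y\in Y}\sup_{x\in X}f(x,y).
\end{align}
\end{theorem}

Sion argued from the KKM theorem. The use of connectedness in minimax
theory goes back to Wu~\cite{Wu}, and was developed into the level set
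method by Jo\'o~\cite{Joo} and Stach\'o~\cite{Stacho}. Elementary proofs
of Theorem~\ref{thm:Sion} were later given by Komiya~\cite{Komiya},
Kindler~\cite{Kindler}, and Frenk and Kassay~\cite{FK}. The task is to
find a common point of the sets $\{y\in Y:f(x,y)\leq\alpha\}$, $x\in X$,
when $\alpha>\sup_x\inf_y f(x,y)$. The usual elementary scheme has three
steps:
\begin{enumerate}
 \item[(a)] any two of the sets meet, by connectedness;
 \item[(b)] any finitely many of them meet, by an induction in which
 $Y$ is replaced by a sublevel set;
 \item[(c)] all of them meet, by compactness.
\end{enumerate}

Zhang, Zhang, and Sra~\cite{ZZS} carried Komiya's proof over to geodesic
spaces with $Y$ compact. In 2026, Kohsaka~\cite{Kohsaka} treated Hadamard
spaces with $Y$ only bounded. There, steps (a) and (b) are Lemmas~3.3
and~3.4, step (c) rests on a compactness lemma of Kimura and
Kishi~\cite{KK} for $\Delta$-closed sets, and the minima are shown to
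exist by extracting $\Delta$-convergent subsequences. One can avoid
$\Delta$-convergence by using instead the known theorem that bounded
closed convex sets with the finite intersection property in an Hadamard
space have a common point; see Monod~\cite{Monod} and Alexander,
Kapovitch, and Petrunin~\cite[9.3.1]{AKP}. That route still takes all
three steps.

Our observation is that pairs of sets are enough, provided that one
records where they meet. Fix a point $o\in Y$, and let $r$ be the
supremum of the distances from $o$ to the individual sublevel sets.
Step (a) works inside every ball about $o$ of radius greater than $r$.
If the radius is close to $r$, then a sublevel set whose distance from
$o$ is close to $r$ cuts a piece of small diameter from the ball. This
small piece meets every sublevel set. As the pieces shrink, they
converge to a point of all the sets.

Thus step (b) disappears, and step (c) becomes a direct estimate like
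the one that proves the existence of nearest points. The same argument
shows that both minima are attained.

The ingredients have the following sources. Lemma~\ref{lem:two} is the
known step (a), essentially~\cite[Lemma~1]{Komiya}, written with strict
sublevel sets; we claim no novelty for it. Maximizing the distance from
a base point is the device of the proof of~\cite[9.3.1]{AKP}, where it
is applied to all finite intersections. A related device appears in
no-dimensional Helly theorems; see Ivanov~\cite{Ivanov}. For
concave-convex functions on reflexive spaces there is also a classical
proof without induction~\cite[Chapter~VI]{ET}. It adds a strictly convex
term to $f$, an operation that does not preserve quasi-convexity. What
is new here, to our knowledge, is the two-set criterion of
Lemma~\ref{lem:all} and its use in place of (b) and (c).

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:main}
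contains the whole proof, followed by the saddle point theorem on which
the applications in~\cite{Kohsaka} are based.

\section{Preliminaries}\label{sec:pre}

All spaces are nonempty. An Hadamard space is a complete $\CAT(0)$
space $(Y,d)$. Any two points $p,q\in Y$ are joined by a unique geodesic
segment $[p,q]$. For $t\in[0,1]$, the point $m_t\in[p,q]$ with
$d(p,m_t)=t\,d(p,q)$ satisfies
\begin{align}\label{eq:CN}
 d(o,m_t)^2\leq(1-t)\,d(o,p)^2+t\,d(o,q)^2-t(1-t)\,d(p,q)^2
\end{align}
for every $o\in Y$. This inequality is one of the standard equivalent
definitions of the $\CAT(0)$ condition; see~\cite[Chapter~1]{Bacak}.

A set is convex if it contains the segment between any two of its
points. In particular, convex sets are connected. We write
\begin{align}
 B(o,\rho)=\{y\in Y:d(o,y)\leq\rho\}
 \quad\text{and}\quad
 d(o,C)=\inf_{y\in C}d(o,y).
\end{align}
The balls $B(o,\rho)$ are convex by~\eqref{eq:CN}.

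A function $g\colon Y\to\R$ is quasi-convex if
$g(m)\leq\max\{g(p),g(q)\}$ whenever $m\in[p,q]$. The sets
$\{g\leq\alpha\}$ and $\{g<\alpha\}$ are then convex for all
$\alpha\in\R$. The function $g$ is lower semicontinuous if every set
$\{g\leq\alpha\}$ is closed. It is quasi-concave if $-g$ is
quasi-convex, and upper semicontinuous if $-g$ is lower semicontinuous.
All topological terms refer to the metric topology.

\section{Sion's minimax theorem in Hadamard spaces}\label{sec:main}

The result to be proved is the following.

\begin{theorem}[Kohsaka~{\cite[Theorem~3.1]{Kohsaka}}]\label{thm:main}
Let $X$ and $Y$ be Hadamard spaces, with $Y$ bounded. Suppose that
$f\colon X\times Y\to\R$ has the following properties:
\begin{enumerate}
 \item[(i)] for every $y\in Y$, the function $f(\,\cdot\,,y)$ is
 quasi-concave and upper semicontinuous;
 \item[(ii)] for every $x\in X$, the function $f(x,\,\cdot\,)$ is
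 quasi-convex and lower semicontinuous.
\end{enumerate}
Then the minima below are attained, and
\begin{align}\label{eq:minimax}
 \sup_{x\in X}\min_{y\in Y}f(x,y)=\min_{y\in Y}\sup_{x\in X}f(x,y),
\end{align}
where the common value may be $\infty$.
\end{theorem}

We use two lemmas. The first makes two sublevel sets meet inside a
prescribed convex set.

\begin{lemma}\label{lem:two}
In the setting of Theorem~\ref{thm:main}, let $K\subset Y$ be convex and
let $\alpha\in\R$. Suppose that $U_z=\{y\in K:f(z,y)<\alpha\}$ is
nonempty for every $z\in X$. Then, for any $x_0,x_1\in X$, the two sets
\begin{align}
 A_i=\{y\in K:f(x_i,y)\leq\alpha\}\qquad(i=0,1)
\end{align}
have a common point.
\end{lemma}

\begin{proof}
Suppose that $A_0$ and $A_1$, which are closed in $K$, are disjoint.
For $z\in[x_0,x_1]$, quasi-concavity gives $U_z\subset A_0\cup A_1$.
The set $U_z$ is nonempty and convex, hence connected, so
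$U_z\subset A_{i(z)}$ for exactly one index $i(z)\in\{0,1\}$. By upper
semicontinuity, a given point of $U_z$ belongs to $U_w$ for all $w$ near
$z$. Hence $z\mapsto i(z)$ is locally constant on the connected set
$[x_0,x_1]$. This is impossible, since $i(x_0)=0$ and $i(x_1)=1$.
\end{proof}

The second lemma passes directly from two sets to all of them.

\begin{lemma}\label{lem:all}
Let $(Y,d)$ be an Hadamard space and $o\in Y$. Let $\mathcal C$ be a
nonempty family of nonempty closed convex subsets of $Y$ such that
$r=\sup_{C\in\mathcal C}d(o,C)$ is finite. If
\begin{align}\label{eq:pairs}
 C\cap C'\cap B(o,\rho)\neq\emptyset
 \quad\text{for all $C,C'\in\mathcal C$ and $\rho>r$},
\end{align}
then the members of $\mathcal C$ have a common point.
\end{lemma}

\begin{proof}
Choose $C_n\in\mathcal C$ with $d(o,C_n)\to r$, and put
$D_n=C_n\cap B(o,r+1/n)$. By~\eqref{eq:pairs}, each $D_n$ meets every
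$C\in\mathcal C$ and every $D_k$. The midpoint of any $p,q\in D_n$ lies
in $C_n$, so~\eqref{eq:CN} gives
\begin{align}
 \tfrac14\,d(p,q)^2\leq(r+1/n)^2-d(o,C_n)^2.
\end{align}
Hence the diameter $\delta_n$ of $D_n$ tends to $0$. Pick $y_n\in D_n$.
Since $D_n$ meets $D_k$ and $C$, we have
\begin{align}
 d(y_n,y_k)\leq\delta_n+\delta_k
 \quad\text{and}\quad
 d(y_n,C)\leq\delta_n
\end{align}
for all $n,k\geq1$ and $C\in\mathcal C$. Thus $\{y_n\}$ is a Cauchy
sequence, and its limit lies in each of the closed sets
$C\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $v=\sup_{x\in X}\inf_{y\in Y}f(x,y)\in[-\infty,\infty]$. We claim
that some $\bar y\in Y$ satisfies
\begin{align}\label{eq:claim}
 f(x,\bar y)\leq v\quad\text{for all $x\in X$}.
\end{align}
If $v=\infty$, any point will do. Otherwise, let $\mathcal C$ consist of
the nonempty closed convex sets
\begin{align}
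 C(x,\alpha)=\{y\in Y:f(x,y)\leq\alpha\}
 \qquad(x\in X,\ v<\alpha<\infty).
\end{align}
Fix $o\in Y$. The number $r=\sup_{C\in\mathcal C}d(o,C)$ is finite
because $Y$ is bounded.

To check~\eqref{eq:pairs}, take $\rho>r$ and two members
$C(x_0,\alpha_0)$ and $C(x_1,\alpha_1)$ of $\mathcal C$. Put
$\alpha=\min\{\alpha_0,\alpha_1\}$ and choose $\beta\in(v,\alpha)$. For
every $z\in X$, the ball $K=B(o,\rho)$ meets $C(z,\beta)$, and so it
contains a point $y$ with $f(z,y)<\alpha$. By Lemma~\ref{lem:two}, $K$
meets $C(x_0,\alpha_0)\cap C(x_1,\alpha_1)$. Lemma~\ref{lem:all} now
gives a point $\bar y$ common to all members of $\mathcal C$, which
proves~\eqref{eq:claim}.

Since $\sup_x f(x,y)\geq v$ for every $y\in Y$, the claim shows that the
minimum on the right of~\eqref{eq:minimax} is attained at $\bar y$ and
equals $v$. Applied to the one-point space $\{x\}$ in place of $X$, the
claim also shows that $f(x,\,\cdot\,)$ attains its infimum. So the minima
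on the left exist, and that side equals $v$ as well.
\end{proof}

\begin{remark}
The balls in~\eqref{eq:pairs} are essential. The three sides of a
Euclidean equilateral triangle meet in pairs but have no common point.
If $o$ is the center, then $r$ is the inradius, and two distinct sides
meet only at distance $2r$ from $o$.
\end{remark}

\begin{remark}
The proof uses neither the completeness nor the curvature of $X$. It
applies unchanged to any topological space $X$ in which any two points
$x_0,x_1$ lie in a connected set whose points $z$ satisfy
$f(z,y)\geq\min\{f(x_0,y),f(x_1,y)\}$ for all $y\in Y$. The completeness
of $Y$ cannot be omitted: for $f(x,y)=xy$ on $[0,\infty)\times(0,1]$ we
have $\sup_x\inf_y f=0$ and $\inf_y\sup_x f=\infty$.
\end{remark}

Exchanging the two variables yields the saddle point theorem.

\begin{corollary}[{\cite[Corollary~3.5]{Kohsaka}}]
If $X$ is also bounded in Theorem~\ref{thm:main}, then both suprema
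in~\eqref{eq:minimax} are maxima, and there is
$(\bar x,\bar y)\in X\times Y$ such that
\begin{align}
 f(x,\bar y)\leq f(\bar x,\bar y)\leq f(\bar x,y)
 \quad\text{for all $(x,y)\in X\times Y$}.
\end{align}
\end{corollary}

\begin{proof}
Take $v$ and $\bar y$ as in~\eqref{eq:claim}. Theorem~\ref{thm:main},
applied to $(y,x)\mapsto-f(x,y)$, shows that each $f(\,\cdot\,,y)$ has a
maximizer and that $x\mapsto\min_y f(x,y)$ has a maximizer $\bar x$.
Hence $f(x,\bar y)\leq v\leq f(\bar x,y)$ for all $x$ and $y$. Taking
$(x,y)=(\bar x,\bar y)$ gives $v=f(\bar x,\bar y)$.
\end{proof}

\end{document}
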